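\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\Nn}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hf}{\tfrac12}

\title{Optimal Estimation for Non-Gaussian Linear Processes\\ with Arbitrary Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
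Takabatake, Yu and Zhang (2025) proved local asymptotic normality (LAN) and efficiency of the exact maximum likelihood estimator (MLE) for stationary Gaussian processes with unknown mean. This paper removes the Gaussian assumption. Under their spectral conditions, we prove both results for causal linear processes with a general, possibly skewed, innovation density and any memory parameter $d<1/2$. All moments of the normalized MLE converge. The information matrix is found in closed form. It does not follow the short-memory rule of multiplying by the Fisher information $J$ of the innovations, because the unobserved presample matters at first order. For symmetric innovations, the optimal variance for the mean is Adenstedt's variance divided by $J\,|\Gamma(1-d+i\kappa)/\Gamma(1-d)|^4$, where $\sinh\pi\kappa=\sqrt{J-1}\,|\sin\pi d|$. For non-integer $d$ this gain grows only like a power of $\log J$. For smooth symmetric densities, an explicit estimator attains it.
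\end{abstract}

\section{Introduction}

Stationary models whose spectral density behaves like $|\omega|^{-2d}$ near the origin are standard in hydrology, macroeconomics and finance. The best known is the ARFIMA model of Granger and Joyeux (1980) and Hosking (1981). Positive $d$ gives long memory and negative $d$ gives anti-persistence. In applications the mean is unknown and the shocks are often far from normal. We ask how accurately the parameters can then be estimated, and whether maximum likelihood attains that accuracy.

For Gaussian processes the answer is known. Dahlhaus (1989) and Lieberman, Rosemarin and Rousseau (2012) studied the MLE of the spectral parameters with a plug-in mean. Cohen, Gamboa, Lacaux and Loubes (2013) proved LAN for centered processes, and Chong and Mies (2025) treated Gaussian arrays. Adenstedt (1974) found the variance of the best linear unbiased estimator of the mean, and Dahlhaus (1995) gave a feasible estimator with that variance under long memory; see Ginovyan (2026) for a survey. Takabatake, Yu and Zhang (2025), henceforth TYZ, proved joint LAN for the mean and the spectral parameters, and efficiency of the joint exact MLE, for every $d<1/2$.

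For non-Gaussian innovations, the short-memory theory goes back to Swensen (1985), Kreiss (1987) and Drost, Klaassen and Werker (1997). There the initial conditions are negligible, and the information for the mean is $J$ times the Gaussian one, where $J\ge1$ is the Fisher information of the standardized innovations. The closest work on fractional models is Hallin, Taniguchi, Serroukh and Choy (1999), a LAN theory for regressions with long-memory ARFIMA errors, and Robinson (2005), who constructed adaptive estimators for fractional series with trends. Robinson singled out the slow decay of the error in truncated autoregressive residuals as the main difficulty, and did not claim local optimality. That the presample changes the limit of partial sums is known from Marinucci and Robinson (1999). To our knowledge, these papers neither determine its effect on the non-Gaussian Fisher information nor treat the exact non-Gaussian MLE. Two recent preprints relax normality in other ways: arXiv:2612.35247 studies the Gaussian quasi-likelihood, and arXiv:2612.36936 proves LAN for latent fractional volatility observed in non-Gaussian noise.

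We make three contributions. First, we prove LAN for the exact law of $X_1,\dots,X_n$, for every $d<1/2$ and every positive innovation density with finite variance and finite Fisher information for location and scale. Second, when the innovations and their score have all moments, we prove that the global exact MLE is consistent, asymptotically normal and locally asymptotically minimax, with convergence of moments. The normal density gives back Theorems 2.1--2.3 of TYZ. Third, we compute the information matrix. It shows that, for the mean, the Gaussian estimator is strictly inefficient under every symmetric non-normal density, while the gain $J$ is out of reach unless $d$ is an integer.

The reason is as follows. Innovations inside the sample can almost be recovered, so shifting them is detected with information $J$. Presample innovations are seen only through weighted averages, which are nearly normal, so shifting them is detected with information $1$. A change of the mean can be produced by a combination of the two shifts, and the least detectable combination determines the information. Finding it is a Wiener--Hopf problem, which the Mellin transform solves.

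Section 2 states the results, Section 3 gives examples and Section 4 concludes. Appendix A proves the theorems from lemmas established in Appendix B.

\section{The Exact MLE and Its Asymptotic Properties}

\subsection{Notation and the Estimator}

Let $\Theta_\xi\subset\R^{p-1}$ be compact and convex with nonempty interior, and let $\Theta=\Theta_\xi\times(0,\infty)$. Write $\theta=(\xi,\sigma)\in\Theta$ and $\vartheta=(\theta,\mu)\in\Theta\times\R$. The spectral density is $s_\theta=\sigma^2s_\xi$, with autocovariances $\int_{-\pi}^\pi e^{ik\omega}s_\theta(\omega)\dd\omega$. Its Wold coefficients $a_k$ are given by the outer function
\[
a_\theta(z)=\sum_{k\ge0}a_kz^k=\exp\Big\{\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\log(2\pi s_\theta(\omega))\dd\omega\Big\}.
\]
We observe $\X=(X_1,\dots,X_n)^\top$, where
\begin{equation}\label{model}
X_t=\mu+\sum_{k\ge0}a_k\eps_{t-k}
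\end{equation}
and the $\eps_t$ are i.i.d.\ with mean $0$, variance $1$ and known density $g$. The law of $\X$ is denoted by $\P^n_\vartheta$. For normal $g$ this is the model of TYZ.

For $f=\sum_{k\ge0}f_kz^k$ in the Hardy space $H^2$, let $A(f)=(f_{t-s})_{1\le t\le n,\,s\le n}$, with $f_k=0$ for $k<0$. Let $L(f)$ be its lower triangular block $1\le s\le n$. The projections $P_+$ and $P_-$ keep the coordinates $1\le s\le n$ and $s\le0$, respectively. Put $A=A(a_\theta)$, $L=L(a_\theta)$ and $\Sigma=AA^\top$. Then $\X=\mu\one+A\eps$, where $\one$ is the vector of $n$ ones, and the density of $\X$ is
\begin{equation}\label{lik}
p_\vartheta(x)=a_0^{-n}\,\E\prod_{t=1}^n g\big([L^{-1}(x-\mu\one-AP_-\eps)]_t\big).
\end{equation}
The \emph{exact MLE} $\widehat\vartheta_n$ is any measurable maximizer of $p_\vartheta(\X)$ over all of $\Theta\times\R$.

\subsection{Consistency and Asymptotic Normality}

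\begin{assumption}\label{A1}
\begin{enumerate}
\item The function $s_\xi$ is even and $2\pi$-periodic. For $0<|\omega|\le\pi$, $s_\xi(\omega)$ is continuously differentiable in $\xi$ and in $\omega$.
\item If $\theta\ne\theta'$, then $s_\theta\neq s_{\theta'}$ on a set of positive measure.
\item There is a continuous $d:\Theta_\xi\to(-\infty,1/2)$ such that, for every $\iota>0$, all $\xi$ and $0<|\omega|\le\pi$,
\[
s_\xi(\omega)\ge C_\iota^{-1}|\omega|^{-2d(\xi)+\iota},\qquad
s_\xi(\omega)+|\partial_\xi s_\xi(\omega)|+|\omega\,\partial_\omega s_\xi(\omega)|\le C_\iota|\omega|^{-2d(\xi)-\iota}.
\]
\item For each $\xi$ there is $c(\xi)>0$ with $s_\xi(\omega)\sim c(\xi)|\omega|^{-2d(\xi)}$ as $\omega\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
For every $\theta$, the matrix $\mathcal F(\theta)=\frac1{4\pi}\int_{-\pi}^\pi(\partial_\theta\log s_\theta)(\partial_\theta\log s_\theta)^\top\dd\omega$ is nonsingular.
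\end{assumption}

These are the conditions of TYZ on a compact $\Theta_\xi$, with $2d$ in place of their $\alpha_X$ and with one parameter derivative instead of three. They allow non-invertible processes, $d\le-1/2$. Normality is replaced by the next two conditions. Only the first is needed for LAN.

\begin{assumption}\label{A3}
The density $g$ is positive and locally absolutely continuous, and $\psi=-g'/g$ satisfies $\E[(1+\eps_0^2)\psi(\eps_0)^2]<\infty$.
\end{assumption}

\begin{assumption}\label{A4}
The variables $\eps_0$ and $\psi(\eps_0)$ have moments of all orders.
\end{assumption}

We abbreviate $\E\phi(\eps_0)$ to $\E\phi$. Put $\psi_1(x)=x\psi(x)-1$ and
\[
J=\E\psi^2,\qquad J_1=\E\psi\psi_1,\qquad J_2=\E\psi_1^2 .
\]
Integration by parts gives $\E\psi=\E\psi_1=0$. Hence $J\ge1$, with equality only for normal $g$. If $g$ is symmetric, then $J_1=0$. Expand $\partial_\theta\log a_\theta(z)=\beta(z)=\sum_{k\ge0}\beta_kz^k$. By Parseval's identity, $\mathcal F=2\beta_0\beta_0^\top+\sum_{k\ge1}\beta_k\beta_k^\top$. With $d=d(\xi)$ and $h_0=2\pi\sigma^2c(\xi)$, define $\kappa\ge0$, $e_1$ and $e_2$ by
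\begin{equation}\label{const}
\sinh\pi\kappa=\sqrt{J-1}\,|\sin\pi d|,\qquad
e_1=\frac{|\Gamma(1-d+i\kappa)|^2}{\sqrt{h_0}\,\Gamma(1-d)\Gamma(1-2d)},\qquad
e_2=\frac{|\Gamma(1+i\kappa)|^2}{\Gamma(1-d)\Gamma(1+d)},
\end{equation}
where $1/\Gamma$ vanishes at the poles of $\Gamma$. The rate matrix is $\Phi_n=\mathrm{diag}(n^{-1/2}I_p,\,n^{d-1/2})$ and the information matrix is
\begin{equation}\label{info}
\I=\begin{pmatrix}
\displaystyle J\sum_{k\ge1}\beta_k\beta_k^\top+\Big\{J_2-\frac{J_1^2}{J}(1-e_2^2)\Big\}\beta_0\beta_0^\top&\dfrac{J_1e_1e_2}{1-d}\,\beta_0\\[12pt]
\dfrac{J_1e_1e_2}{1-d}\,\beta_0^\top&\dfrac{Je_1^2}{1-2d}
\end{pmatrix}.
\end{equation}

\begin{theorem}\label{T:MLE}
Let Assumptions \ref{A1}--\ref{A4} hold and let $\vartheta$ be an interior point. For all large $n$ the exact MLE exists almost surely. It is consistent, and under $\P^n_\vartheta$
\[
\Phi_n^{-1}(\widehat\vartheta_n-\vartheta)=\I^{-1}\zeta_n+o_P(1)\to\Nn(0,\I^{-1})
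\]
in law, where $\zeta_n$ is the central sequence of Theorem \ref{T:LAN}. All moments of the left side converge to those of the limit.
\end{theorem}

\begin{remark}
For normal $g$ we have $J=1$, $J_1=0$, $J_2=2$ and $\kappa=0$. Then $\I=\mathrm{diag}(\mathcal F,1/V_A)$, where
\[
V_A=h_0\,\Gamma(1-2d)/B(1-d,1-d)
\]
is Adenstedt's variance. This agrees with Proposition A.1 of TYZ; the last entry of the matrix in their display (4) appears to be misprinted.
\end{remark}

\subsection{LAN Property and Minimax Efficiency}

\begin{theorem}\label{T:LAN}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\vartheta$ be an interior point. Then $\I$ is positive definite. There are functions $\zeta_n=\zeta_n(\X)$ such that, under $\P^n_\vartheta$, $\zeta_n\to\Nn(0,\I)$ in law and, for every $u\in\R^{p+1}$,
\[
\log\frac{\mathrm d\P^n_{\vartheta+\Phi_nu}}{\mathrm d\P^n_\vartheta}=u^\top\zeta_n-\hf u^\top\I u+o_P(1).
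\]
\end{theorem}

\begin{corollary}[Local asymptotic minimaxity]\label{C:minimax}
Let $\mathcal L\ge0$ be continuous, symmetric, quasi-convex and of polynomial growth, and let $N\sim\Nn(0,\I^{-1})$. Under the conditions of Theorem \ref{T:LAN}, every sequence of estimators $\widetilde\vartheta_n$ satisfies
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|u|\le R}\E_{\vartheta+\Phi_nu}\,\mathcal L\big(\Phi_n^{-1}(\widetilde\vartheta_n-\vartheta)-u\big)\ge\E\mathcal L(N).
\]
If Assumption \ref{A4} also holds, then for the exact MLE the supremum converges to $\E\mathcal L(N)$ for every $R$.
\end{corollary}

TYZ state their Gaussian corollary also for losses of faster than polynomial growth. We make no claim for such losses.

\subsection{Comparison with the Gaussian Estimator of the Mean}

When $J_1=0$, the matrix $\I$ is block diagonal and the bound for $\mu$ is easy to read off.

\begin{corollary}\label{C:gain}
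Under Assumptions \ref{A1}--\ref{A3} with $J_1=0$, the optimal asymptotic variance for $n^{1/2-d}(\widetilde\mu_n-\mu)$ is $V_A/\mathcal E(J,d)$, where
\begin{equation}\label{gain}
\mathcal E(J,d)=J\Big|\frac{\Gamma(1-d+i\kappa)}{\Gamma(1-d)}\Big|^4=J\prod_{k\ge1}\Big(1+\frac{\kappa^2}{(k-d)^2}\Big)^{-2}.
\end{equation}
If $d$ is an integer, then $\mathcal E=J$. Otherwise $1<\mathcal E<J$ for every $J>1$, and
\[
\mathcal E(J,d)\sim\frac{\Gamma(d)^2}{\Gamma(1-d)^2}\Big(\frac{\log J}{2\pi}\Big)^{2-4d}\qquad\text{as }J\to\infty .
\]
\end{corollary}

The integral in \eqref{lik} has no closed form in general, but the gain for the mean can be realized without it. Define
\begin{equation}\label{Omega}
\Omega=\Sigma-(1-J^{-1})LL^\top=J^{-1}AP_+A^\top+AP_-A^\top,\qquad \chi(x)=J^{-1}\psi(x)-x .
\end{equation}
Let $\bar\theta_n$ be a $\sqrt n$-consistent estimator with values in $\Theta\cap n^{-1/2}\mathbb Z^p$; the grid is Le Cam's discretization device. Bars denote evaluation at $\bar\theta_n$. Put
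\[
\bar\mu_n=\frac{\one^\top\bar\Sigma^{-1}\X}{\one^\top\bar\Sigma^{-1}\one},\qquad
\mu_n^*=\frac{\one^\top\bar\Omega^{-1}\{\X+\bar L\,(\chi(\bar\eps_t))_{t=1}^n\}}{\one^\top\bar\Omega^{-1}\one}.
\]
Here $\bar a_0\bar\eps_t$ is the error of the best linear predictor of $X_t$ from $X_1,\dots,X_{t-1}$, computed at $(\bar\theta_n,\bar\mu_n)$. The estimator $\bar\mu_n$ is the generalized least squares formula that maximizes the Gaussian likelihood in $\mu$.

\begin{proposition}\label{P:explicit}
Let the conditions of Theorem \ref{T:LAN} hold, let $J_1=0$, and let $\psi$ have bounded first and second derivatives. Then
\[
n^{1/2-d}(\bar\mu_n-\mu)\to\Nn(0,V_A),\qquad
n^{1/2-d}(\mu_n^*-\mu)=(\I^{-1}\zeta_n)_{p+1}+o_P(1)\to\Nn\big(0,V_A/\mathcal E(J,d)\big).
\]
A suitable $\bar\theta_n$ exists if $\E\eps_0^4<\infty$.
\end{proposition}

\section{Examples}

Laplace, logistic and finite normal mixture densities satisfy Assumptions \ref{A3} and \ref{A4}. Student densities with more than two degrees of freedom satisfy Assumption \ref{A3}, and with more than four they satisfy all the conditions of Proposition \ref{P:explicit}.

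\subsection{Non-Gaussian ARFIMA Processes}

Let $a_\theta(z)=\sigma(1-z)^{-d}$, with $d$ in a compact subinterval of $(-\infty,1/2)$. Then $h_0=\sigma^2$, $\beta_0=(0,1/\sigma)^\top$ and $\beta_k=(1/k,0)^\top$. The parameter $d$ is orthogonal to $(\sigma,\mu)$ and has information $J\pi^2/6$. The information for $\sigma$ is $\sigma^{-2}\{J_2-J_1^2(1-e_2^2)/J\}$. Thus, when $J_1\ne0$, the presample affects the scale as well as the mean.

Two cases can be checked by hand. For $d=0$ we have $e_1=1/\sigma$ and $e_2=1$, which gives the i.i.d.\ location-scale information. For $d=-1$ the partial sums $\mu t+\sigma\eps_t-\sigma\eps_0$ form a linear regression with an unknown intercept. Accordingly, \eqref{info} gives $J/(12\sigma^2)$ for $\mu$ and $(J_2-J_1^2/J)/\sigma^2$ for $\sigma$.

For Laplace innovations $J=2$, and \eqref{gain} takes the following values.
\[
\begin{array}{c|ccccc}
d&-0.4&-0.2&0&0.2&0.4\\\hline
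\mathcal E(2,d)&1.73&1.85&2&1.73&1.22
\end{array}
\]
Adding an identifiable causal and invertible ARMA factor changes $h_0$ and the $\beta_k$, but not $\mathcal E$.

\subsection{Fractional Noise and Fractional Ornstein--Uhlenbeck Spectra}

TYZ also consider fractional Gaussian noise, where $d=H-1/2$, and the sampled fractional Ornstein--Uhlenbeck process, where $d=\max(H-1/2,0)$. Assumptions \ref{A1} and \ref{A2} concern only the spectrum, so our results apply to the processes \eqref{model} with these spectra on the same terms. For symmetric non-normal innovations, the full gain $J$ is available only at $H=1/2$ in the first family, and exactly for $H\le1/2$ in the second.

\section{Conclusion}

The exact MLE remains optimal when normality is dropped, for long memory, short memory and anti-persistence alike. The bound it attains has a different form from the short-memory one, because the presample reduces the benefit of non-normality by an explicit amount. We have taken $g$ as known. Adaptation to an unknown $g$ and the numerical evaluation of \eqref{lik} are not addressed.

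\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.

Chong, C. H. and F. Mies (2025). Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

Cohen, S., F. Gamboa, C. Lacaux and J.-M. Loubes (2013). LAN property for some fractional type Brownian motion. \emph{ALEA} 10, 91--106.

Dahlhaus, R. (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17, 1749--1766.

Dahlhaus, R. (1995). Efficient location and regression estimation for long range dependent regression models. \emph{Ann. Statist.} 23, 1029--1047.

Drost, F. C., C. A. J. Klaassen and B. J. M. Werker (1997). Adaptive estimation in time-series models. \emph{Ann. Statist.} 25, 786--817.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

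Granger, C. W. J. and R. Joyeux (1980). An introduction to long-memory time series models and fractional differencing. \emph{J. Time Ser. Anal.} 1, 15--29.

Hallin, M., M. Taniguchi, A. Serroukh and K. Choy (1999). Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 2054--2080.

Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. \emph{Ann. Statist.} 15, 112--133.

Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.

Lieberman, O., R. Rosemarin and J. Rousseau (2012). Asymptotic theory for maximum likelihood estimation of the memory parameter in stationary Gaussian processes. \emph{Econometric Theory} 28, 457--470.

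Marinucci, D. and P. M. Robinson (1999). Alternative forms of fractional Brownian motion. \emph{J. Statist. Plann. Inference} 80, 111--122.

M\'at\'e, A. and P. Nevai (1980). Bernstein's inequality in $L^p$ for $0<p<1$ and $(C,1)$ bounds for orthogonal polynomials. \emph{Ann. of Math.} 111, 145--154.

Robinson, P. M. (2005). Efficiency improvements in inference on stationary and nonstationary fractional time series. \emph{Ann. Statist.} 33, 1800--1842.

Stein, C. (1986). \emph{Approximate Computation of Expectations}. IMS.

Swensen, A. R. (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \emph{J. Multivariate Anal.} 16, 54--70.

Takabatake, T., J. Yu and C. Zhang (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.

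\emph{Gaussian quasi-maximum likelihood when the mean and the autocovariances share parameters} (2026). arXiv:2612.35247.

\emph{Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise} (2026). arXiv:2612.36936.\par}

\appendix
\section{Appendix: Proofs of the Theorems}

The lemmas used here are proved in Appendix B, which does not depend on the arguments below. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|\cdot\|_m$ for $L^m$ norms, and $\|\cdot\|_\op$, $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. Vectors in $\R^n$ are extended by zero to $s\le0$. Put
\[
\Pi=A^\top\Sigma^{-1}A,\qquad v_1=n^{d-1/2}\one,\qquad v_2=n^{-1/2}L\one,\qquad\psi^\perp=\psi_1-(J_1/J)\psi .
\]
Thus $\Pi$ is the orthogonal projection onto the row space of $A$. Both $\psi^\perp$ and $\chi$ are orthogonal to $1$ and $\psi$ in $L^2(g)$. Moreover $J^\perp:=\E(\psi^\perp)^2=J_2-J_1^2/J$ is positive, because $\psi_1=c\psi$ would make $(x-c)g(x)$ constant.

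\subsection{Proof of Theorem \ref{T:LAN}}

We represent the local alternative as a perturbation of the innovations and then condition on the data, in the spirit of Le Cam and Yang (1988).

We use the following standard consequence of the quadratic mean differentiability of the location-scale family of $g$ (Swensen, 1985, Lemma 1; Drost et al., 1997). Let $(m_t,\varsigma_t)$ be a finite triangular array, measurable with respect to $(\eps_s)_{s<t}$. Suppose that $\max_t(|m_t|+|\varsigma_t|)\to0$ and $\sum_t(Jm_t^2+2J_1m_t\varsigma_t+J_2\varsigma_t^2)\to V$ in probability, with $V$ constant. Then
\begin{equation}\label{swensen}
\sum_t\log\frac{(1-\varsigma_t)\,g((1-\varsigma_t)\eps_t-m_t)}{g(\eps_t)}=\sum_t\{m_t\psi(\eps_t)+\varsigma_t\psi_1(\eps_t)\}-\frac V2+o_P(1),
\end{equation}
and the sum on the right converges in law to $\Nn(0,V)$.

\medskip\noindent\textbf{Step 1: the central sequence.}
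Fix $u=(u_\theta,u_\mu)$. Put $b_k=u_\theta^\top\beta_k$, $\nu=J_1b_0/J$, $v=u_\mu v_1+\nu v_2$ and
\[
c=\Omega^{-1}v,\qquad w=A^\top c,\qquad x=J^{-1}P_+w-\nu n^{-1/2}\one,\qquad y=P_-w .
\]
By \eqref{Omega},
\begin{equation}\label{shift}
A(x+y)=u_\mu v_1,\qquad J^{-1}|P_+w|^2+|y|^2=v^\top\Omega^{-1}v .
\end{equation}
Lemma \ref{L:WH} shows that $|y|$ converges, that $\max_s|w_s|\to0$, and that
\begin{equation}\label{quad}
J\sum_{k\ge1}b_k^2+J^\perp b_0^2+\lim_nv^\top\Omega^{-1}v=u^\top\I u .
\end{equation}
If this vanishes, then all $b_k$ vanish, so $u_\theta=0$ by Assumption \ref{A2}, and then $u_\mu=0$ because $e_1>0$. Hence $\I$ is positive definite.

With $\eta_t=\sum_{k=1}^{t-1}b_k\eps_{t-k}$, define
\[
T_n=\sum_{t=1}^n\Big\{\Big(\frac{\eta_t}{\sqrt n}+\frac{w_t}J\Big)\psi(\eps_t)+\frac{b_0}{\sqrt n}\psi^\perp(\eps_t)\Big\}+\sum_{s\le0}y_s\eps_s,\qquad
R_n=\sum_{s\le0}y_s\{\psi(\eps_s)-\eps_s\}.
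\]
In probability, $\max_t|\eta_t|/\sqrt n\to0$, $n^{-1}\sum\eta_t^2\to\sum_{k\ge1}b_k^2$ and $n^{-1/2}\sum w_t\eta_t\to0$. These limits are immediate when finitely many $b_k$ are nonzero, and follow in general by $\ell^2$ approximation. The martingale central limit theorem and \eqref{quad} give $T_n\to\Nn(0,u^\top\I u)$. Since $w^\top\eps=c^\top(\X-\mu\one)$,
\begin{equation}\label{Tn}
T_n=c^\top(\X-\mu\one)+\sum_{t=1}^nw_t\chi(\eps_t)+n^{-1/2}\sum_{t=1}^n\{b_0\psi^\perp(\eps_t)+\eta_t\psi(\eps_t)\}.
\end{equation}
By Lemma \ref{L:obs}, $T_n$ is a function of $\X$ up to $o_P(1)$. It is linear in $u$. Hence there are $\zeta_n(\X)$ with $T_n=u^\top\zeta_n+o_P(1)$ for all $u$, and $\zeta_n\to\Nn(0,\I)$.

\medskip\noindent\textbf{Step 2: perturbing the innovations.}
Let $\theta_n=\theta+u_\theta/\sqrt n$, $A_n=A(a_{\theta_n})$ and $r_n=a_{\theta_n}/a_\theta$. Choose a finitely supported truncation $\tilde y$ of $y$ with $|\tilde y-y|\le1/n$. Define $\eps'$ by
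\[
P_+\eps'=L(r_n)P_+\eps+x,\qquad P_-\eps'=P_-\eps+\tilde y .
\]
Since $L\,L(r_n)=L(a_{\theta_n})$, \eqref{shift} gives
\[
\X':=\mu\one+A\eps'=\mu\one+u_\mu v_1+A(\tilde y-y)+\{A_n-(A_n-A)P_-\}\eps .
\]
The vector $\mu\one+u_\mu v_1+A_n\eps$ has law $\P^n_{\vartheta+\Phi_nu}$. Join it to $\X'$ linearly, with matrices $B_\tau=A_n-\tau(A_n-A)P_-$. Note that $A_n-A=A(a_\theta(r_n-1))$. Lemma \ref{L:norm} gives $\|\Sigma^{-1/2}(B_\tau-A)\|_\op=O(n^{-1/4})$, so $B_\tau B_\tau^\top\succeq\Sigma/4$ for large $n$. Lemmas \ref{L:norm} and \ref{L:pred} give $\|\Sigma^{-1/2}(A_n-A)P_-\|_\HS\to0$, and $|\Sigma^{-1/2}A(\tilde y-y)|\le1/n$. By Lemma \ref{L:score} with $m=2$, the total variation distance between the law of $\X'$ and $\P^n_{\vartheta+\Phi_nu}$ tends to zero.

Let $\Lambda_n$ be the density of the law of $\eps'$ with respect to that of $\eps$. We have shown that
\begin{equation}\label{cond}
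\E\Big|\frac{p_{\vartheta+\Phi_nu}(\X)}{p_\vartheta(\X)}-\E[\Lambda_n\mid\X]\Big|\to0 .
\end{equation}

\medskip\noindent\textbf{Step 3: expansion of $\Lambda_n$.}
A triangular change of variables shows that $\log\Lambda_n$ is the left side of \eqref{swensen}. Here $(m_t,\varsigma_t)=(\tilde y_t,0)$ for $t\le0$, while for $1\le t\le n$
\[
\varsigma_t=1-1/r_n(0),\qquad m_t=-\sum_{k=1}^{t-1}(1/r_n)_k\,\eps_{t-k}+[L(1/r_n)x]_t .
\]
By Lemma \ref{L:norm}, the coefficients of $\sqrt n(1-1/r_n)$ converge to $(b_k)$ in $\ell^2$. In particular $\|L(1/r_n)-I\|_\op\le\sum_{k<n}|(1/r_n-1)_k|\to0$. Therefore $\sqrt n\,\varsigma_t\to b_0$ and $\sum_{t=1}^n\E(m_t-\eta_t/\sqrt n-x_t)^2\to0$. By the choice of $\nu$,
\[
x_t\psi+n^{-1/2}b_0\psi_1=J^{-1}w_t\psi+n^{-1/2}b_0\psi^\perp .
\]
Put $\sigma_R^2=(J-1)\lim|y|^2$. The limits in Step 1 show that \eqref{swensen} applies with $V=u^\top\I u+\sigma_R^2$, and its linear term is $T_n+R_n+o_P(1)$. Thus $\Lambda_n=G_nH_n+o_P(1)$, where
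\[
G_n=\exp(u^\top\zeta_n-\hf u^\top\I u),\qquad H_n=\exp(R_n-\hf\sigma_R^2).
\]
Both $\Lambda_n$ and its limit in law have mean one, so $(\Lambda_n)$ is uniformly integrable.

\medskip\noindent\textbf{Step 4: conditioning.}
Uniform integrability and the tightness of $G_n$ and $H_n$ give
\[
\lim_{M\to\infty}\limsup_n\E|\Lambda_n-(G_n\wedge M)(H_n\wedge M)|=0 .
\]
By Lemma \ref{L:indep}, $\E[H_n\wedge M\mid\X]$ converges in $L^1$ to a constant, and this constant tends to $1$ as $M\to\infty$. As $G_n$ is a function of $\X$, we obtain $\E[\Lambda_n\mid\X]=G_n+o_P(1)$. Since $\log G_n$ is tight, \eqref{cond} completes the proof.\qed

\subsection{Proof of Theorem \ref{T:MLE}}

We use the likelihood ratio method of Ibragimov and Has'minskii (1981), with polynomial tail bounds as in Yoshida (2011). Since $g'\in L^1$, $g$ is bounded, so $p_\vartheta(x)$ is positive and continuous in $(\vartheta,x)$.

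Denote the true value by $\vartheta_0$, and mark quantities evaluated there by a subscript $0$. By equivariance we may take $\sigma_0=1$ and $\mu_0=0$. Put $Q_0=\one^\top\Sigma_0^{-1}\one$ and use the coordinates
\[
v=(\sqrt n(\xi-\xi_0),\ \sqrt n\log\sigma,\ Q_0^{1/2}\mu),\qquad
D_1=|(v_1,\dots,v_p)|+\sigma+\sigma^{-1},\qquad D=D_1+|v_{p+1}| .
\]
In this subsection $v_j$ denotes a coordinate of $v$. The admissible $v$ form a closed convex set $\mathcal U$. Moving $v$ a bounded distance changes $D$ by a bounded factor. In Steps 1--3 the constants do not depend on $n$, $\xi_0$ or $\vartheta$, and $n$ exceeds a threshold depending only on the exponent $N$.

\medskip\noindent\textbf{Step 1: increments.}
We claim that, for some $K\ge1$,
\begin{equation}\label{compare}
D_1^{-K}\Sigma_0\preceq\Sigma_\theta\preceq D_1^K\Sigma_0 .
\end{equation}
Lemma \ref{L:norm} gives $|\partial_\xi\log(c^\top\Sigma_\theta c)|\le Cn^{1/4}$ for $c\neq0$. As $D_1\ge2$, this proves \eqref{compare} when $D_1\le n^{1/4}$. When $D_1>n^{1/4}$, use the eigenvalue bounds in the same lemma.

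Let $Z(v)=p_\vartheta(\X)/p_{\vartheta_0}(\X)$ and fix $m>2(p+1)$. Lemmas \ref{L:norm} and \ref{L:score} and \eqref{compare} give, for $v,v'\in\mathcal U$ at bounded distance,
\begin{equation}\label{incr}
\|Z(v)^{1/m}-Z(v')^{1/m}\|_m\le CD^K|v-v'| .
\end{equation}

\medskip\noindent\textbf{Step 2: separation.}
We show that, for every $N$,
\begin{equation}\label{aff}
\int p_\vartheta\wedge p_{\vartheta_0}\le C_ND^{-N}.
\end{equation}
The integral is at most the sum of the two error probabilities of any test.

The differences $Y_t=X_{t+1}-X_t$, $1\le t<n$, have spectral density at most $C\sigma^2$. Let $\gamma_k(\theta)$ be their autocovariances and $\widehat\gamma_k=(n-1-k)^{-1}\sum_tY_tY_{t+k}$. This is a quadratic form in $\eps$ whose matrix has Hilbert--Schmidt norm $O(\sigma^2n^{-1/2})$. By \eqref{burk},
\begin{equation}\label{acf}
\|\widehat\gamma_k-\gamma_k(\theta)\|_N\le C_{N,k}\,\sigma^2n^{-1/2}\quad\text{under }\P_\vartheta^n .
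\end{equation}
For every $S>1$ there are $k_0$ and $c>0$ such that $\gamma=(\gamma_0,\dots,\gamma_{k_0})$ satisfies
\begin{equation}\label{bilip}
|\gamma(\theta)-\gamma(\theta')|\ge c|\theta-\theta'|\quad\text{on }\Theta_\xi\times[1/S,S].
\end{equation}
Otherwise there are $\theta_j\ne\theta_j'$ with $\max_{k\le j}|\gamma_k(\theta_j)-\gamma_k(\theta'_j)|\le|\theta_j-\theta_j'|/j$. Pass to convergent subsequences. Distinct limits contradict identifiability. A common limit $\theta$ yields a unit vector orthogonal to every $\partial_\theta\gamma_k(\theta)$, which contradicts Assumption \ref{A2}.

If $1/S\le\sigma\le S$, reject $\vartheta_0$ when $|\widehat\gamma-\gamma(\theta_0)|>\hf|\gamma(\theta)-\gamma(\theta_0)|$. By \eqref{acf} and \eqref{bilip}, both errors are at most $C_ND_1^{-N}$.

If $\sigma>S$, reject when $\widehat\gamma_0>\sigma$. For large fixed $S$, \eqref{acf} bounds the first error by $C_N(\sqrt n\sigma)^{-N}$. Under $\vartheta$ the density of $(Y_t)$ is at most $(C/\sigma)^{n-1}$, by triangularity in $\eps_2,\dots,\eps_n$. The ball $\{\widehat\gamma_0\le\sigma\}$ has volume at most $(C\sqrt\sigma)^{n-1}$. So the second error is at most $\sigma^{-(n-1)/4}$ for large $S$. As $D_1\le C\sqrt n\sigma$, both errors are again at most $C_ND_1^{-N}$. If $\sigma<1/S$, rescale the data and exchange the two hypotheses.

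Since $N$ is arbitrary, this proves \eqref{aff} when $|v_{p+1}|\le D_1^K$. In the remaining case use the statistic $Q_0^{-1/2}\one^\top\Sigma_0^{-1}\X$. Its means under the two hypotheses are $0$ and $v_{p+1}$. By \eqref{compare}, its variances are at most $D_1^K\le|v_{p+1}|$. By \eqref{burk}, the midpoint test has errors at most $C_N|v_{p+1}|^{-N}$, and $D\le2|v_{p+1}|$.

\medskip\noindent\textbf{Step 3: tails.}
Extend $Z$ to $\R^{p+1}$ through the nearest-point projection onto $\mathcal U$. Consider a unit cube meeting $\mathcal U$, and evaluate $D$ at a point of the intersection. By \eqref{incr} and Kolmogorov's continuity theorem, the $\hf$-H\"older seminorm of $Z^{1/m}$ on the cube has mean at most $CD^K$. At a fixed point, $\P(Z\ge2^{-m})\le2^m\int p_\vartheta\wedge p_{\vartheta_0}$. A grid of mesh $h$ therefore gives
\[
\P\big(\textstyle\sup_{\text{cube}}Z\ge1\big)\le C_Nh^{-(p+1)}D^{-N}+CD^Kh^{1/2}.
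\]
Take $h=D^{-N/(2p+2)}$ and sum over the cubes of the integer lattice. Since $D\ge1+|v|$ and $N$ is arbitrary,
\begin{equation}\label{tail}
\P\big(\textstyle\sup_{v\in\mathcal U:\,D\ge R}Z(v)>1\big)\le C_NR^{-N}\qquad(R\ge1).
\end{equation}
The sets $\{D\le R\}$ are compact and $Z(0)=1$. The same estimate holds for the event that $Z(v)\ge1$ at some $v$ with $D\ge R$. Hence the MLE exists almost surely, and every moment of $D(\widehat\vartheta_n)$ is bounded for large $n$.

\medskip\noindent\textbf{Step 4: the limit.}
Let $\vartheta_0$ be interior. Lemma \ref{L:WH} with $J=1$ gives $Q_0\asymp n^{1-2d}$. Thus $\widehat u=\Phi_n^{-1}(\widehat\vartheta_n-\vartheta_0)$ satisfies $|\widehat u|\le CD(\widehat\vartheta_n)^2$ and has bounded moments. The coordinates $v$ of $\vartheta_0+\Phi_nu$ are Lipschitz in $u$ on bounded sets, uniformly in large $n$. So \eqref{incr} makes $Z^{1/m}$ stochastically equicontinuous in $u$, and the expansion in Theorem \ref{T:LAN} holds uniformly on compact sets. Comparing its values at $\widehat u$ and at $\I^{-1}\zeta_n$ gives
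\[
(\widehat u-\I^{-1}\zeta_n)^\top\I\,(\widehat u-\I^{-1}\zeta_n)=o_P(1).
\]
Together with the moment bounds, this proves the theorem.\qed

\subsection{Proofs of Corollaries \ref{C:minimax} and \ref{C:gain}}

The lower bound in Corollary \ref{C:minimax} is the H\'ajek--Le Cam theorem, which holds for every LAN family with nonsingular information (Ibragimov and Has'minskii, 1981, Section II.12). For attainment, let $u_n\to u$. The locally uniform LAN expansion and Le Cam's third lemma give $\widehat u-u_n\to\Nn(0,\I^{-1})$ under $\vartheta+\Phi_nu_n$. The bound \eqref{tail} is uniform in the true value, and by \eqref{compare} the values of $Q_0$ at $\vartheta$ and at $\vartheta+\Phi_nu_n$ are comparable. So $\widehat u-u_n$ has bounded moments, and its risk converges to $\E\mathcal L(N)$. Compactness of $\{|u|\le R\}$ gives the claim.

Formula \eqref{gain} follows from \eqref{info} and the product formula for $\Gamma$. If $\kappa>0$, then $\mathcal E<J$, and since $d<1/2$,
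\[
\mathcal E>J\prod_{k\ge1}\Big(1+\frac{\kappa^2}{(k-1/2)^2}\Big)^{-2}=\frac J{\cosh^2\pi\kappa}=\frac J{1+(J-1)\sin^2\pi d}\ge1 .
\]
For large $J$, use $|\Gamma(1-d+i\kappa)|^4\sim4\pi^2\kappa^{2-4d}e^{-2\pi\kappa}$, $e^{2\pi\kappa}\sim4J\sin^2\pi d$ and the reflection formula.\qed

\subsection{Proof of Proposition \ref{P:explicit}}

With probability close to one, $\bar\theta_n$ lies in a deterministic set with a bounded number of points. So it suffices to prove stochastic expansions along deterministic sequences for which $\sqrt n(\bar\theta_n-\theta)$ converges. By Lemma \ref{L:norm}, $\Sigma^{-1/2}(\bar A-A)$ is $o(1)$ in operator norm and $O(1)$ in Hilbert--Schmidt norm. The same is then true of $\Sigma^{-1/2}(\bar\Sigma-\Sigma)\Sigma^{-1/2}$ and $\Sigma^{-1/2}(\bar\Omega-\Omega)\Sigma^{-1/2}$.

Let $c=\Omega^{-1}v_1$, $\bar c=\bar\Omega^{-1}v_1$ and $\bar w=\bar L^\top\bar c$. Since $\Sigma/J\preceq\Omega\preceq\Sigma$, Lemma \ref{L:WH} gives
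\[
|\Sigma^{1/2}(\bar c-c)|\to0,\qquad|\bar w-L^\top c|\to0,\qquad\max_t|\bar w_t|\to0,\qquad v_1^\top\bar c\to\mathcal E/V_A .
\]
The same argument with $\Sigma$ in place of $\Omega$ gives $n^{1/2-d}(\bar\mu_n-\mu)=V_Av_1^\top\Sigma^{-1}A\eps+o_P(1)$. Lindeberg's theorem proves the first claim. Next,
\[
n^{1/2-d}(\mu_n^*-\mu)=\Big\{\bar c^\top(\X-\mu\one)+\sum_t\bar w_t\chi(\bar\eps_t)\Big\}\Big/v_1^\top\bar c .
\]
By \eqref{Tn} with $u=(0,1)$, it remains to show that $\sum\bar w_t\{\chi(\bar\eps_t)-\chi(\eps_t)\}=o_P(1)$. With $\delta_t$ from Lemma \ref{L:pred} and $\lambda_n=a_0/\bar a_0=1+O(n^{-1/2})$,
\[
\bar\eps_t-\eps_t=(\lambda_n-1)\eps_t+\lambda_n\delta_t+\delta_t'+(\bar\mu_n-\mu)k_t .
\]
Here $\bar a_0\delta'_t$ is the difference between the predictors at $(\theta,\mu)$ and $(\bar\theta_n,\mu)$, and the $k_t$ are deterministic. Prediction variances are bounded, so the Cholesky factorization of $\bar\Sigma^{-1}$ gives $\sum k_t^2\le C\one^\top\bar\Sigma^{-1}\one=O(n^{1-2d})$. The chain rule for relative entropy bounds $\sum\E\delta_t'^2$ by a constant times $\mathrm{KL}(\Nn(0,\Sigma)\,\|\,\Nn(0,\bar\Sigma))$, which is $O(1)$ by the norm bounds above.

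Now expand $\chi$ to second order. The remainder is $O_P(\max|\bar w_t|+\sum|\bar w_t|t^{-3/4})=o_P(1)$, because $(t^{-3/4})\in\ell^2$. Integration by parts gives $\E\chi'=0$ and $\E[\eps_0\chi'(\eps_0)]=J_1/J=0$. After the tight factor $n^{1/2-d}(\bar\mu_n-\mu)$ is taken out of the last one, each of the four linear terms is a martingale sum whose variance tends to zero.

Finally, if $\E\eps_0^4<\infty$, then \eqref{acf} holds with $N=2$. By \eqref{bilip}, scaling and $\gamma_0(\theta)\asymp\sigma^2$, a minimizer of $|\widehat\gamma-\gamma(\cdot)|$ over the grid is $\sqrt n$-consistent.\qed

\section{Appendix: Auxiliary Lemmas}

Assumptions \ref{A1} and \ref{A3} are in force, and $a=a_\theta$. Norms on the circle refer to $\mathrm d\omega/2\pi$. For $c\in\mathbb C^n$ let $P_c(z)=\sum_tc_tz^{n-t}$. Then $(A(f)^\top c)_s$ is the coefficient of $z^{n-s}$ in $P_cf$, so $|A(f)^\top c|=\|P_cf\|_2$.

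\subsection{Bounds on Matrices, Predictors and Densities}

\begin{lemma}\label{L:norm}
There are $q>2$, $C$ and $K$ such that, for all $n\ge2$, $\theta\in\Theta$ and $f\in H^q$,
\[
\|\Sigma^{-1/2}A(af)\|_\HS\le Cn^{1/2}\|f\|_q,\qquad\|\Sigma^{-1/2}A(af)\|_\op\le Cn^{1/4}\|f\|_q,\qquad n^{-K}I\preceq\sigma^{-2}\Sigma\preceq n^KI .
\]
The map $\theta\mapsto a_\theta\in H^2$ is $C^1$ with derivative $a\beta$, and $\partial_\xi\log a_\theta$ is bounded in $H^q$. If $\sqrt n(\theta_n-\theta)\to u_\theta$, then $\sqrt n\{(a_{\theta_n}/a_\theta)^{\pm1}-1\}\to\pm u_\theta^\top\beta$ in $H^q$.
\end{lemma}

\begin{proof}
We bound the Christoffel function by the argument of M\'at\'e and Nevai (1980). Take $\sigma=1$ and $\varrho=1-1/n$, and let $P$ be a polynomial of degree less than $n$. Reflecting its zeros preserves $|P|$ on the circle, so suppose it has none in the open disc. For $|\zeta|\ge1$ we have $|\varrho e^{i\omega}-\zeta|^2\ge\varrho|e^{i\omega}-\zeta|^2$. Hence $|P(e^{i\omega})|^2\le e|P(\varrho e^{i\omega})|^2$. The Cauchy--Schwarz inequality gives $|(Pa)(\varrho e^{i\omega})|^2\le n\|Pa\|_2^2$. The bound $|a(z)|^2\ge c|1-z|^{-2d+\iota}$ passes from the circle to the disc, because both functions are outer. Therefore
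\begin{equation}\label{chris}
|P(e^{i\omega})|^2\le Cn\,|1-\varrho e^{i\omega}|^{2d-\iota}\|Pa\|_2^2 .
\end{equation}
For a fixed $\theta$, Assumption \ref{A1}(4) allows $\iota=0$. Since $1/n\le|1-\varrho e^{i\omega}|\le2$, \eqref{chris} gives the lower eigenvalue bound. The upper one follows from the trace.

Let $P_1,\dots,P_n$ correspond to the columns of $\Sigma^{-1/2}$, so that the $P_ja$ are orthonormal. As $|1-\varrho e^{i\omega}|\ge c|\omega|$, \eqref{chris} with small $\iota$ gives
\[
\sum_j|(P_ja)(e^{i\omega})|^2=\sup_{\|Pa\|_2=1}|(Pa)(e^{i\omega})|^2\le Cn|\omega|^{-\alpha}
\]
for some $\alpha\in(0,1)$ not depending on $\theta$. For $q$ large, H\"older's inequality gives $\sum_j\|P_jaf\|_2^2\le Cn\|f\|_q^2$. If $\|Pa\|_2=1$, then Jensen's inequality gives $\|Paf\|_2^4\le\|Paf^2\|_2^2\le Cn\|f\|_q^4$. These are the two norm bounds.

Since $|\partial_\xi\log s_\xi|\le C_\iota|\omega|^{-2\iota}$, the map $\theta\mapsto\log s_\theta$ is $C^1$ into $L^r$ for every $r<\infty$, with bounded $\xi$-derivative. By the M.~Riesz theorem the same holds for $\log a_\theta$ in $H^r$. Locally in $\theta$, $a_\theta$ is bounded in some $L^{2+\delta}$, and $|a_{\theta'}/a_\theta|^{\pm1}\le C|\omega|^{-2\iota}$ for $\theta'$ close to $\theta$. The remaining claims follow from H\"older's inequality and $|e^z-1-z|\le|z|^2\max(1,|e^z|)$.
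\end{proof}

\begin{lemma}\label{L:pred}
Fix $\vartheta$, and let $\widehat X_t$ be the best linear predictor of $X_t$ from $X_1,\dots,X_{t-1}$. Write $(X_t-\widehat X_t)/a_0=\eps_t+\delta_t$, where $\delta_t=\sum_{s<t}D_{ts}\eps_s$. Then
\[
\E\delta_t^2\le Ct^{-3/4},\qquad\sum_{s\le0}\Pi_{ss}\le Cn^{1/4},\qquad\|\Sigma^{-1/2}A(af)P_-\|_\HS^2=o(n)\quad\text{for each }f\in H^q .
\]
\end{lemma}

\begin{proof}
Write $a=(1-z)^{-d}a_*$. The function $a_*$ is outer, and $h=|a_*|^2$ is continuous and positive on the circle, with value $h_0$ at $\omega=0$. So $a_*$ and $1/a_*$ are bounded. Since $|(\log h)'|\le C|\omega|^{-9/8}$, rotation by $\tau$ changes $\log h$ by $O(|\tau|^{3/8})$ in $L^2$. The same holds for $\log a_*$, by analytic projection. It holds for $1/a_*$ too, because $\exp$ is Lipschitz on vertical strips. Hence the Fej\'er mean $F_m$ of $1/a_*$ of degree $m$ is uniformly bounded, $F_m(0)=1/a_0$, and $\|F_ma_*-1\|_2=O(m^{-3/8})$.

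The ARFIMA$(0,d,0)$ prediction polynomial $Q_m$ has degree at most $m$, $Q_m(0)=1$ and
\[
\|Q_m(1-z)^{-d}\|_2^2=\frac{\Gamma(m+1)\Gamma(m+1-2d)}{\Gamma(m+1-d)^2}=1+O(1/m).
\]
This follows from the partial autocorrelations $d/(k-d)$ of Hosking (1981) for $|d|<1/2$. It extends to all $d<1/2$, because the left side is a ratio of Toeplitz determinants and hence analytic in $d$. With $m=\lfloor(t-1)/2\rfloor$,
\[
\E\delta_t^2\le\|Q_m(1-z)^{-d}F_ma_*-1\|_2^2\le Ct^{-3/4}.
\]
Next, $1-\Pi_{tt}$ is the squared distance from $\eps_t$ to the span of the centered observations, so it is at most $\E\delta_t^2$. As $\Pi$ has trace $n$, we get $\sum_{s\le0}\Pi_{ss}=\sum_{t=1}^n(1-\Pi_{tt})\le Cn^{1/4}$. For $f=z^k$ the last quantity in the lemma equals $\sum_{s\le k}\Pi_{ss}=o(n)$. Polynomial approximation and Lemma \ref{L:norm} extend this to $H^q$.
\end{proof}

For centered $\phi_1,\phi_2\in L^m(g)$ with $m\ge2$, the inequalities of Burkholder and Minkowski give
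\begin{equation}\label{burk}
\Big\|\sum_sy_s\phi_1(\eps_s)\Big\|_m\le C|y|,\qquad\Big\|\sum_{s\ne t}M_{st}\phi_1(\eps_s)\phi_2(\eps_t)\Big\|_m\le C\|M\|_\HS .
\end{equation}
For the second bound, treat $s<t$ and $s>t$ separately.

\begin{lemma}\label{L:score}
Let $m\ge2$ and suppose that $\eps_0,\psi(\eps_0),\psi_1(\eps_0)\in L^m$. Let $(B_\tau,\mu_\tau)_{0\le\tau\le1}$ be a $C^1$ path of Hilbert--Schmidt $n\times\infty$ matrices of rank $n$ and vectors in $\R^n$. The densities $p_\tau$ of $Y_\tau=\mu_\tau+B_\tau\eps$ satisfy
\[
\|p_1^{1/m}-p_0^{1/m}\|_{L^m(\R^n)}\le C\sup_\tau\big\{\|(B_\tau B_\tau^\top)^{-1/2}\dot B_\tau\|_\HS+|(B_\tau B_\tau^\top)^{-1/2}\dot\mu_\tau|\big\},
\]
where $C$ depends only on $m$ and $g$.
\end{lemma}

\begin{proof}
Put $M=B^\top(BB^\top)^{-1}\dot B$ and $y=B^\top(BB^\top)^{-1}\dot\mu$. Then $\dot Y=B(M\eps+y)$, and the expression in braces is $\|M\|_\HS+|y|$. For $F\in C_c^\infty(\R^n)$, integration by parts in each $\eps_s$ gives $\partial_\tau\E F(Y_\tau)=\E[F(Y_\tau)S_\tau]$, where
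\[
S_\tau=\sum_{s\ne t}M_{st}\psi(\eps_s)\eps_t+\sum_sM_{ss}\psi_1(\eps_s)+\sum_sy_s\psi(\eps_s).
\]
By \eqref{burk}, the series converge in $L^m$ and $\|S_\tau\|_m\le C(\|M\|_\HS+|y|)$. Thus $p_\tau=p_0+\int_0^\tau\dot p_r\dd r$ almost everywhere, for a jointly measurable version of $\dot p_\tau(x)=p_\tau(x)\E[S_\tau\mid Y_\tau=x]$. Jensen's inequality gives $\int|\dot p_\tau|^m(p_\tau+\epsilon)^{1-m}\le\E|S_\tau|^m$ for $\epsilon>0$. Apply the chain rule to $(p_\tau+\epsilon)^{1/m}$, use Minkowski's inequality, and let $\epsilon\to0$.
\end{proof}

\subsection{Computation of the Information}

\begin{lemma}\label{L:WH}
Fix $\theta$ and any number $J\ge1$, and define $\Omega$, $e_1$, $e_2$ by \eqref{Omega} and \eqref{const}. Then
\[
v_1^\top\Omega^{-1}v_1\to\frac{Je_1^2}{1-2d},\qquad v_1^\top\Omega^{-1}v_2\to\frac{Je_1e_2}{1-d},\qquad v_2^\top\Omega^{-1}v_2\to Je_2^2 .
\]
If $w=A^\top\Omega^{-1}v$ for a fixed linear combination $v$ of $v_1$ and $v_2$, then $|P_-w|$ converges and
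\begin{equation}\label{UI}
\lim_{M\to\infty}\limsup_n\sum_sw_s^2\,1\{|w_s|>Mn^{-1/2}\}=0 .
\end{equation}
In particular $\max_s|w_s|\to0$.
\end{lemma}

\begin{proof}
We use complex scalars. For $U\in L^2(-\infty,1)$ put
\[
\widehat U(\lambda)=\int U(t)e^{i\lambda(1-t)}\dd t,\qquad\|U\|_J^2=J^{-1}\int_0^1|U|^2+\int_{-\infty}^0|U|^2 .
\]

\noindent\textbf{Step 1: the limit problem.}
For $\varphi\in C_c^\infty(0,1)$ and any integer $k\ge0$ with $d+k>0$, let
\[
W\varphi(t)=\frac{(-1)^k}{\Gamma(d+k)}\int_t^\infty(s-t)^{d+k-1}\varphi^{(k)}(s)\dd s .
\]
This is the Weyl integral of order $d$, with $\widehat{W\varphi}=(-i\lambda)^{-d}\widehat\varphi\in L^2$. For $t<0$ it equals $\Gamma(d)^{-1}\int(s-t)^{d-1}\varphi(s)\dd s$. Let $\mathcal V$ be the $L^2$ closure of these functions, and put $F(z)=\int_0^1\varphi(t)t^{z+d-1/2}\dd t$. Beta integrals and integration by parts give
\begin{align}
\int_0^\infty W\varphi(t)\,t^{z-1/2}\dd t&=\frac{\Gamma(\hf+z)}{\Gamma(\hf+d+z)}F(z),&&\Re z>-\hf,\label{mel}\\
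\int_0^\infty W\varphi(-t)\,t^{z-1/2}\dd t&=\frac{\sin\pi d}\pi\,\Gamma(\hf+z)\Gamma(\hf-d-z)F(z),&&-\hf<\Re z<\hf-d.\notag
\end{align}
By reflection, $1/\Gamma(\hf+d+z)=\pi^{-1}\Gamma(\hf-d-z)\cos\pi(d+z)$. For real $\lambda$,
\begin{align*}
|\cos\pi(d+i\lambda)|^2+J\sin^2\pi d&=\cosh^2\pi\lambda+\sinh^2\pi\kappa=\cosh\pi(\lambda+\kappa)\cosh\pi(\lambda-\kappa)\\
&=\pi^2\,|\Gamma(\hf+i\lambda+i\kappa)\Gamma(\hf+i\lambda-i\kappa)|^{-2}.
\end{align*}
Plancherel's theorem for the Mellin transform now yields
\begin{equation}\label{iso}
\|W\varphi\|_J^2=\frac1{2\pi J}\int_\R|\Psi(i\lambda)F(i\lambda)|^2\dd\lambda,\qquad
\Psi(z)=\frac{\Gamma(\hf+z)\Gamma(\hf-d+z)}{\Gamma(\hf+i\kappa+z)\Gamma(\hf-i\kappa+z)} .
\end{equation}

On $\Re z\ge0$ the function $\Psi$ is analytic, and $|\Psi(z)|\asymp|1+z|^{-d}$ by Stirling's formula. The functions $F$ are exactly the Laplace transforms of $C_c^\infty(0,\infty)$. So $G=\Psi F$ lies in the Hardy space $\mathcal H$ of the right half-plane. These $G$ are dense in $\mathcal H$. Indeed, let $G_0$ be the Laplace transform of an element of $C_c^\infty(0,\infty)$. By the Paley--Wiener theorem, $G_0/\Psi$ is the Laplace transform of a function supported in $[0,\infty)$ that lies in every Sobolev space $W^{k,2}(\R)$. That function is a $W^{k,2}$ limit of elements of $C_c^\infty(0,\infty)$. Taking $k\ge|d|$ shows that $G_0$ is a limit of functions $\Psi F$.

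Define $\ell_1(W\varphi)=h_0^{-1/2}\int\varphi$ and $\ell_2(U)=\int_0^1U$. By the definition of $F$ and by \eqref{mel} at $z=\hf$,
\[
\ell_1(W\varphi)=\frac{G(\hf-d)}{\sqrt{h_0}\,\Psi(\hf-d)}=e_1G(\hf-d),\qquad
\ell_2(W\varphi)=\frac{G(\hf)}{\Gamma(1+d)\Psi(\hf)}=e_2G(\hf).
\]
So both functionals are bounded on $\mathcal V$. Let $U_1,U_2$ represent them for $\langle\cdot,\cdot\rangle_J$. The reproducing kernel of $\mathcal H$ is $1/(z+\bar z')$. Hence \eqref{iso} gives
\begin{equation}\label{gram}
\langle U_i,U_j\rangle_J=\frac{Je_ie_j}{z_i+z_j},\qquad z_1=\hf-d,\quad z_2=\hf .
\end{equation}

\noindent\textbf{Step 2: rescaling.}
For $c\in\mathbb C^n$ let $U^c(t)=\sqrt n\,(A^\top c)_{\lceil nt\rceil}$ and $E^c(\lambda)=n^{d-1/2}P_c(e^{i\lambda/n})$. Then
\begin{gather}
\|U^c\|_J^2=c^*\Omega c,\qquad v_1^\top c=E^c(0),\qquad v_2^\top c=\ell_2(U^c),\notag\\
\widehat{U^c}(\lambda)=E^c(\lambda)\,n^{-d}a(e^{i\lambda/n})\,\frac{e^{i\lambda/n}-1}{i\lambda/n},\qquad
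\|U^c\|_2^2=\frac1{2\pi}\int_{-\pi n}^{\pi n}|E^c(\lambda)\,n^{-d}a(e^{i\lambda/n})|^2\dd\lambda .\label{FT}
\end{gather}
Let $a_*$ and $h$ be as in the proof of Lemma \ref{L:pred}, let $\varrho=1-1/n$, and let $\mathsf P$ denote the Poisson average at the point $\varrho$. As $h$ is even and continuous, $a_*(\varrho)=\exp(\hf\mathsf P\log h)\to\sqrt{h_0}$. So
\[
\mathsf P|a_*-\sqrt{h_0}|^2=\mathsf Ph-2\sqrt{h_0}\,a_*(\varrho)+h_0\to0 .
\]
The Poisson kernel is at least $c_Rn$ on $|\omega|\le R/n$. Thus $a_*(e^{i\lambda/n})\to\sqrt{h_0}$ locally in measure. Also $|n^{-d}a(e^{i\lambda/n})|\le C|\lambda|^{-d}$ for $|\lambda|\le\pi n$. Therefore
\begin{equation}\label{loc}
n^{-d}a(e^{i\lambda/n})\to\sqrt{h_0}\,(-i\lambda)^{-d}\quad\text{in }L^2_{\rm loc}.
\end{equation}
Finally, \eqref{chris} with $\iota=0$ and $1\le n|1-\varrho e^{i\lambda/n}|\le1+|\lambda|$ give
\begin{equation}\label{Ebound}
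|E^c(\lambda)|^2\le C(1+|\lambda|)\|U^c\|_2^2\qquad(\lambda\in\R).
\end{equation}
We deduce two approximation properties.

(a) \emph{If $c_t=h_0^{-1/2}n^{-1/2-d}\varphi(t/n)$, then $U^c\to W\varphi$ in $L^2$ and $v_1^\top c\to\ell_1(W\varphi)$.} Indeed, $E^c\to h_0^{-1/2}\widehat\varphi$ pointwise. Summation by parts gives $|E^c(\lambda)|\le C_k(1+|\lambda|)^{-k}$ on $|\lambda|\le\pi n$, for every $k$. By \eqref{FT} and \eqref{loc}, the Fourier transforms converge in $L^2_{\rm loc}$ and the norms converge.

(b) \emph{If $U^{c_n}\to U$ weakly along a subsequence, then $U\in\mathcal V$ and $v_1^\top c_n\to\ell_1(U)$ along it.} The function $E^{c_n}$ is the Fourier transform of a measure on $[0,1]$. By \eqref{Ebound} these measures are bounded in $W^{-2,2}(\R)$. Along a further subsequence they converge weakly to a distribution $\varphi$ supported in $[0,1]$, and $E^{c_n}\to\widehat\varphi$ pointwise. By \eqref{FT}--\eqref{Ebound}, $\widehat U=\sqrt{h_0}(-i\lambda)^{-d}\widehat\varphi$. Contract $\varphi$ slightly towards $1/2$, preserving its mass, and then mollify it. These operations are strongly continuous on $L^2$ and commute with $W$ up to a factor tending to one. We obtain $\varphi_j\in C_c^\infty(0,1)$ with $\int\varphi_j=\widehat\varphi(0)$ and $\sqrt{h_0}\,W\varphi_j\to U$. So $U\in\mathcal V$ and $\ell_1(U)=\widehat\varphi(0)=\lim v_1^\top c_n$. This limit does not depend on the further subsequence.

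\medskip\noindent\textbf{Step 3: convergence.}
Let $c_{j,n}=\Omega^{-1}v_j$ and $U_{j,n}=U^{c_{j,n}}$. Then $\langle U^c,U_{j,n}\rangle_J=v_j^\top c$ for all $c$. These functionals of $U^c$ are uniformly bounded, by \eqref{Ebound} for $j=1$ and trivially for $j=2$. So $(U_{j,n})$ is bounded. By (b) every weak limit point lies in $\mathcal V$, and by (a) it represents $\ell_j$. Hence $U_{j,n}\to U_j$ weakly. By (b) for $j=1$, and weak continuity for $j=2$,
\[
\|U_{j,n}\|_J^2=v_j^\top c_{j,n}\to\ell_j(U_j)=\|U_j\|_J^2 .
\]
The convergence is therefore strong. Since $v_i^\top\Omega^{-1}v_j=\langle U_{i,n},U_{j,n}\rangle_J$, the three limits follow from \eqref{gram}. Strong $L^2$ convergence of $\sqrt n\,w_{\lceil nt\rceil}$ gives the convergence of $|P_-w|$ and \eqref{UI}.
\end{proof}

\subsection{What the Data Reveal about the Innovations}

Fix $\vartheta$. Call a sequence of random variables \emph{observable} if it equals a function of $\X$ up to $o_P(1)$. Sums of observable sequences are observable. By a diagonal argument, so is any sequence that can be approximated in $L^2$, uniformly in $n$, by observable ones.

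\begin{lemma}\label{L:obs}
The following sequences are observable:
\begin{enumerate}
\item $\sum_{t=1}^nw_t\phi(\eps_t)$, where $\phi\in L^2(g)$ is orthogonal to $1$ and $\psi$, and $w$ is deterministic with $|w|=O(1)$ and $\max|w_t|\to0$;
\item $n^{-1/2}\sum_{t=1}^n\psi(\eps_t)\sum_{k=1}^{t-1}b_k\eps_{t-k}$, where $(b_k)\in\ell^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $\eps_t+\delta_t$ of Lemma \ref{L:pred} is a function of $\X$, and $\delta_t$ is predictable.

(1) The space $C_c^\infty\cap\{1,\psi\}^\perp$ is dense in $\{1,\psi\}^\perp$, so we may take $\phi\in C_c^\infty$. Then $\E\phi'=\E\phi\psi=0$, and
\[
\sum w_t\{\phi(\eps_t+\delta_t)-\phi(\eps_t)\}=\sum w_t\phi'(\eps_t)\delta_t+O\Big(\sum|w_t|\delta_t^2\Big).
\]
The first term is a martingale sum with variance $O(\sum w_t^2t^{-3/4})$. The second has mean $O(\sum|w_t|t^{-3/4})$. Both tend to zero, because $(t^{-3/4})\in\ell^2$ and $(|w_t|)\to0$ weakly in $\ell^2$.

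(2) By approximation it suffices to treat $n^{-1/2}\sum_{t>k}\phi_1(\eps_t)\phi_2(\eps_{t-k})$ for fixed $k\ge1$ and centered $\phi_1,\phi_2\in C_c^\infty$. Replacing $\eps$ by $\eps+\delta$ changes it by
\[
n^{-1/2}\sum_{t>k}\{\phi_1'(\eps_t)\phi_2(\eps_{t-k})\delta_t+\phi_1(\eps_t)\phi_2'(\eps_{t-k})\delta_{t-k}\}+O_P(n^{-1/4}).
\]
Up to a martingale sum of variance $O(n^{-3/4})$, the main term is $(\E\phi_1')\,n^{-1/2}\sum_{t,s}D_{ts}\phi_2(\eps_{t-k})\eps_s$. Apply \eqref{burk} separately to $s\ne t-k$ and $s=t-k$. The variance of this bilinear form is $O(n^{-1}\sum D_{ts}^2)=O(n^{-3/4})$. Its mean is deterministic and can be subtracted.
\end{proof}

\begin{lemma}\label{L:indep}
Let the deterministic vectors $y$ be supported on $s\le0$ and satisfy \eqref{UI}, and let $(J-1)|y|^2\to\sigma_R^2$. Put $R_n=\sum_sy_s\phi(\eps_s)$ with $\phi(x)=\psi(x)-x$. Then, for every bounded continuous $G$,
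\[
\E[G(R_n)\mid\X]\to\E G(R)\quad\text{in }L^1,\qquad R\sim\Nn(0,\sigma_R^2).
\]
\end{lemma}

\begin{proof}
We use the integration by parts of Stein (1986), along a vector field that leaves $\X$ unchanged.

Note that $\E\phi=\E[\eps_0\phi(\eps_0)]=0$ and $\E\phi^2=J-1$. Choose a centered $\phi_0\in C_c^\infty$ close to $\phi$ in $L^2(g)$, and let $\tau_0(x)=-g(x)^{-1}\int_{-\infty}^x\phi_0g$. This function is absolutely continuous with compact support. It satisfies $\tau_0\psi-\tau_0'=\phi_0$, and $\E\tau_0=\E[\eps_0\phi_0(\eps_0)]$ is small. Put $\tau=\tau_0-\E\tau_0$. Then $\phi_1=\tau\psi-\tau'=\phi_0-(\E\tau_0)\psi$ is centered and close to $\phi$, and $\E\tau\phi_0'=\E\phi_0\phi_1$ is close to $J-1$.

Let $Y_s=y_s\tau(\eps_s)$ and $V=Y-\Pi Y$, so that $AV=0$. By \eqref{UI} and Lemma \ref{L:pred},
\begin{equation}\label{small}
\sum_{s,t}\Pi_{ts}^2y_s^2=\sum_sy_s^2\Pi_{ss}\to0,\qquad\text{and hence}\quad\E|\Pi Y|^2\to0 .
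\end{equation}
Let $F\in C_b^1(\R^n)$ with $|F|\le1$, and put $H=F(\X)\exp\{i\lambda\sum_sy_s\phi_0(\eps_s)\}$. Integrate $\E[V_t\,\partial H/\partial\eps_t]$ by parts and sum over $t$. The sum converges absolutely, since $|V|$ and $|\nabla H|$ are bounded. The derivatives of $F$ cancel because $AV=0$. This leaves
\[
i\lambda\,\E\Big[H\sum_tV_ty_t\phi_0'(\eps_t)\Big]=\E\Big[H\Big\{\sum_t(1-\Pi_{tt})y_t\phi_1(\eps_t)-\sum_{s\ne t}\Pi_{ts}y_s\psi(\eps_t)\tau(\eps_s)\Big\}\Big].
\]
The identity extends to all measurable $F$ with $|F|\le1$. By \eqref{burk}, \eqref{small} and $\max|y_s|\to0$, the sum on the left is $|y|^2\E\tau\phi_0'+o_{L^2}(1)$, and the expression in braces is $\sum y_t\phi_1(\eps_t)+o_{L^2}(1)$. Let $n\to\infty$ and then $\phi_0\to\phi$. We obtain, locally uniformly in $\lambda$,
\[
\sup_{|F|\le1}\big|\E[F(\X)e^{i\lambda R_n}(R_n-i\lambda\sigma_R^2)]\big|\to0 .
\]
Thus $k(\lambda)=\E[F(\X)e^{i\lambda R_n}]$ satisfies $k'=-\lambda\sigma_R^2k+o(1)$. It follows that $k(\lambda)=e^{-\lambda^2\sigma_R^2/2}\,\E F(\X)+o(1)$, uniformly in $F$.

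Take any measurable $0\le F_n\le1$, and a subsequence along which $\E F_n(\X)$ converges. L\'evy's continuity theorem for finite measures gives $\E[F_n(\X)\{G(R_n)-\E G(R)\}]\to0$. Choose for $F_n$ the indicator that $\E[G(R_n)\mid\X]>\E G(R)$, and then the indicator of the complement. This proves the lemma.
\end{proof}

\end{document}
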